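# Quasi-Perfect Codes for Dense Coding with Partially Entangled States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct quasi-perfect codes for the symmetric classical-quantum channel induced by dense coding. The sender and the receiver share $n$ copies of a pure state of two $d$-level systems that has full Schmidt rank and is not maximally entangled, and the sender encodes jointly on her $n$ systems. For every $\delta>0$, all sufficiently large $n$ and every number of messages $M\le d^{(2-\delta)n}$, we give a code that attains the meta-converse bound with equality. This determines the exact minimum error probability over all encoding operations and measurements. In particular, for large $n$, the largest number of messages that can be sent without error is $\lfloor (d/\lambda_1)^n\rfloor$, where $\lambda_1$ is the largest squared Schmidt coefficient. If the smallest Schmidt coefficient is simple, no unitary code attains the bound in a range of $M$ just below $d^{2n}$.

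## I. Introduction

The smallest error probability of a code with a given length and cardinality is seldom known exactly. One way to find it is to exhibit a code that meets a lower bound. Perfect and quasi-perfect binary codes do so for the binary symmetric channel, and their generalization in [1] attains the hypothesis-testing bound, or meta-converse, of Polyanskiy, Poor and Verdú [2]. Such codes are known only for special parameters.

Blasco Coll, Vazquez-Vilar and Fonollosa [3] extended this notion to symmetric classical-quantum channels, for which the meta-converse is a case of the bound of Matthews and Wehner [4]. Their examples are the Bell codes, transmitted over channels that depolarize or erase the whole block at once. These codes have at least as many codewords as the transmitted system has dimensions, and the auxiliary state in the bound commutes with every channel output. The authors of [3] observe that quasi-perfect codes may be rare, and leave open their existence for other channels of interest. For the memoryless quantum erasure channel without feedback, for instance, the converse is not attainable for all parameters [5].

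The two-qubit Bell codes arise from local unitaries on one half of a maximally entangled pair, as in dense coding [6]. It is therefore natural to ask what replaces them when the pairs are only partially entangled. Let $\lambda_1\ge\dots\ge\lambda_d$ be the squared Schmidt coefficients of a pair. The capacity is $\log d+H(\lambda)$ per pair [7], and Feng, Duan and Ji [8] found the minimum error probability for exactly $d^2$ messages.

For fewer messages, most work concerns zero-error transmission, starting with Mozes, Oppenheim and Reznik [9]. Wu, Cohen, Sun and Griffiths [10] proved that at most $d/\lambda_1$ messages can be sent without error, and asked whether unitary encodings are optimal. Their bound is attained for certain specially chosen states, and cannot hold with equality for certain numbers of messages [11]–[13]. Beran and Cohen [14] report cases in which non-unitary encodings do better. To our knowledge, the exact optimum for many copies of a general state has not been determined, with or without errors.

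In this work we determine it for $n$ copies of any state that has full Schmidt rank and is not maximally entangled. Let $D=d^n$, and let $\Lambda_i$ be the squared Schmidt coefficients of the $n$ copies. For fixed $\delta>0$, large $n$ and every integer $M\le D^{2-\delta}$, we construct a quasi-perfect code and prove that the minimum error probability is

$$
1-\frac DM\Bigl(\sum_i\sqrt{\Lambda_i\min\{1,\gamma\Lambda_i\}}\Bigr)^2,
\qquad\text{where}\quad \sum_i\min\{1,\gamma\Lambda_i\}=\frac MD .
$$

Thus, for these channels, quasi-perfect codes exist at all large lengths and at every rate below $2\log d$, on both sides of capacity. No divisibility condition on $M$ is needed, and unitary encodings are optimal throughout this range.

Several ingredients have precedents. The truncation of the Schmidt coefficients appears in approximate entanglement concentration [15]. We use complex Hadamard matrices with free phases, of the type introduced by Diţă [16], and our use of $2\times2$ blocks is in the spirit of spectral tetris [17]. Earlier constructions combine cyclic shifts with diagonal phases [9], [18]. That approach naturally gives multiples of $D$ messages, so reaching every $M$ requires a different one.

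The article is organized as follows. Section II presents the channel and evaluates its meta-converse. Section III characterizes the unitary codes that attain it. Section IV develops the components from which the codes are built. Section V proves the existence theorem and derives its consequences. Section VI discusses the limitations of the results.

### A. Notation

For a self-adjoint operator $X$, the projectors onto its positive and non-negative eigenspaces are $\{X>0\}$ and $\{X\ge0\}$. The identity is $\mathbb 1$. Inner products are conjugate-linear in the first argument, and logarithms are natural. An interval $[a,b)$ of positions consists of integers, and $1_{[a,b)}$ is its indicator. A unit vector is *flat* on a set if its entries have equal modulus there and vanish elsewhere. For states $\rho_0,\rho_1$ we write

$$
\alpha_\beta(\rho_0\|\rho_1)=\min\{1-\operatorname{Tr}(\rho_0\Pi):\ 0\le\Pi\le\mathbb 1,\ \operatorname{Tr}(\rho_1\Pi)\le\beta\}.
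$$

## II. Dense-Coding Channels

### A. Channel model

Fix a probability vector $\lambda_1\ge\dots\ge\lambda_d>0$. Let $D=d^n$, and for $i\in\{1,\dots,d\}^n$ let $\Lambda_i=\lambda_{i_1}\cdots\lambda_{i_n}$. The parties share the state $\sum_i\sqrt{\Lambda_i}\,|i\rangle\otimes|i\rangle$. The sender applies a unitary $U$ to the first factor and transmits that factor without noise. This defines the classical-quantum channel

$$
U\mapsto W_U=|\psi_U\rangle\langle\psi_U|,\qquad |\psi_U\rangle=\sum_i\sqrt{\Lambda_i}\,U|i\rangle\otimes|i\rangle .
$$

A *unitary code* is a list $\mathcal C=(U_0,\dots,U_{M-1})$. Its error probability $P_e(\mathcal C)$ is taken for equiprobable messages and the best measurement. We write $P_e^\star(n,M)$ for the minimum error probability when each message may be encoded by an arbitrary quantum channel on $\mathbb C^D$.

The meta-converse [4], [3, Th. 2] states that every unitary code satisfies

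$$
P_e(\mathcal C)\ \ge\ \inf_P\sup_\mu\ \alpha_{1/M}(PW\,\|\,P\otimes\mu). \tag{1}
$$

Here $P$ ranges over finitely supported input distributions, $\mu$ ranges over output states, and $PW=\sum_UP(U)|U\rangle\langle U|\otimes W_U$ with orthonormal labels $|U\rangle$.

### B. Evaluation of the meta-converse

Let $1\le M<D^2$ and $r=M/D$. There is a unique $\gamma$, necessarily at least $r$, such that the *weights*

$$
x_i=\min\{1,\gamma\Lambda_i\}\qquad\text{satisfy}\qquad\sum_ix_i=r. \tag{2}
$$

Define

$$
v_i=\frac{x_i}{r},\qquad F_M=\sum_i\sqrt{\Lambda_iv_i},\qquad |\varphi_U\rangle=\sum_i\sqrt{v_i}\,U|i\rangle\otimes|i\rangle .
$$

Then $\varphi_U$ is a unit vector and $\langle\varphi_U|\psi_U\rangle=F_M$. We also set

$$
S=\mathbb 1\otimes\sum_iF_M\sqrt{\Lambda_i/v_i}\;|i\rangle\langle i|,\qquad \kappa=F_M\sqrt{r/\gamma},\qquad T=S-\kappa\mathbb 1 .
$$

Since $\Lambda_i/v_i=r\max\{\Lambda_i,1/\gamma\}$, the operator $T$ is positive semidefinite. It is supported on the indices with $\gamma\Lambda_i>1$, for which $v_i=D/M$. Hence $t=\operatorname{Tr}T$ satisfies

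$$
\frac tM=\sum_iv_i\Bigl(F_M\sqrt{\Lambda_i/v_i}-\kappa\Bigr)=F_M^2-\kappa. \tag{3}
$$

Let $\mu_0=T/t$. If $T=0$, let $\mu_0$ be maximally mixed.

**Theorem 1 (Meta-converse).** *For $1\le M<D^2$, the right-hand side of (1) equals $1-F_M^2$. Moreover, $P_e^\star(n,M)\ge1-F_M^2$.*

*Proof.* Let $\rho$ be the joint state after any encoding operation. Its second marginal is $\operatorname{diag}(\Lambda)$, so $\operatorname{Tr}(\rho S^{-1})=1$. Let $0\le\Pi\le\mathbb 1$ and $p=\operatorname{Tr}(\rho\Pi)$. From $\Pi^{1/2}\rho\,\Pi^{1/2}\le p\mathbb 1$ we obtain $\Pi\rho\Pi\le p\Pi$. Also $\operatorname{Tr}(\Pi\rho\Pi)\le p$. The Cauchy–Schwarz inequality gives

$$
p^2\le\operatorname{Tr}(\rho S^{-1})\operatorname{Tr}(S\,\Pi\rho\Pi)\le p\bigl(\kappa+\operatorname{Tr}(T\Pi)\bigr).
$$

Therefore

$$
\operatorname{Tr}(\rho\Pi)\le\kappa+t\operatorname{Tr}(\mu_0\Pi). \tag{4}
$$

Averaging (4) over the $M$ encoded states and their decoding operators, and using (3), bounds the success probability by $F_M^2$. Applying (4) to the diagonal blocks of a binary test gives, in the same way, $\alpha_{1/M}(PW\|P\otimes\mu_0)\ge1-F_M^2$ for every $P$.

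For the reverse inequality, let $P$ be uniform on the $D^2$ Weyl unitaries, and use the test with blocks $|\varphi_U\rangle\langle\varphi_U|$. Its type-I error is $1-F_M^2$. The average of its blocks is $\frac1D\mathbb 1\otimes\operatorname{diag}(v)\le\frac1M\mathbb 1$, so its type-II error is at most $1/M$ for every $\mu$. ∎

## III. Quasi-Perfect Codes

**Definition 1** ([3, Defs. 1 and 2])**.** A channel $\{W_U\}$ is *symmetric* with respect to $\mu$ if, for every real $t$, the quantity $\operatorname{Tr}(W_U\{W_U-t\mu\ge0\})$ is independent of $U$. A code is *quasi-perfect* with parameters $t,\mu$ if the projectors $\{W_{U_m}-t\mu>0\}$ are mutually orthogonal and $\sum_m\{W_{U_m}-t\mu\ge0\}\ge\mathbb 1$.

The dense-coding channel is symmetric with respect to $\mu_0$, because $\mu_0$ commutes with every $U\otimes\mathbb 1$. When $T\neq0$, however, $\mu_0$ commutes with none of the outputs, since $\psi_U$ has nonzero components in both the kernel and the support of $T$. We prove optimality directly, without using [3, Ths. 3 and 4].

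**Theorem 2 (Codes attaining the meta-converse).** *Let $1\le M<D^2$. A unitary code has $P_e(\mathcal C)=1-F_M^2$ if and only if*

$$
\sum_ix_i\,\langle i|U_m^\dagger U_{m'}|i\rangle=0\qquad\text{for all }m\ne m'. \tag{5}
$$

*Every such code is quasi-perfect with parameters $t=\operatorname{Tr}T$ and $\mu_0$.*

*Proof.* Write $W_m,\psi_m,\varphi_m$ for the objects associated with $U_m$. Condition (5) says that the vectors $\varphi_m$ are orthonormal. From $S\varphi_m=F_M\psi_m$ we get $(W_m-T)\varphi_m=\kappa\varphi_m$. As $W_m$ has rank one and $T\ge0$, the operator $W_m-T$ has at most one positive eigenvalue. Thus

$$
\{W_m-T>0\}=|\varphi_m\rangle\langle\varphi_m|,\qquad W_m-T\le\kappa|\varphi_m\rangle\langle\varphi_m|. \tag{6}
$$

*1) Error probability.* If (5) holds, measuring the vectors $\varphi_m$ succeeds with probability $F_M^2$, which is optimal by Theorem 1. Conversely, suppose that a measurement $\{\Pi_m\}$ succeeds with probability $F_M^2$. By (3), $\sum_m\operatorname{Tr}((W_m-T)\Pi_m)=M\kappa$. Then (6) forces $\langle\varphi_m|\Pi_m|\varphi_m\rangle=1$ for every $m$, which implies (5).

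*2) Packing and covering.* Assume (5). The projectors in (6) are orthogonal. Let $\Gamma$ be their sum, let $Q$ project onto $\ker T$, and let $j$ be the number of indices with $\gamma\Lambda_i>1$. Then

$$
\operatorname{Tr}\bigl(\Gamma(\mathbb 1-Q)\bigr)=jD=\operatorname{rank}(\mathbb 1-Q),
$$

so $\Gamma=(\mathbb 1-Q)+Q\Gamma Q$. The number $u=\|Q\varphi_m\|^2=1-jD/M$ is positive because $j<D$ and every $v_i$ is positive. Hence $u\ge1/M$.

The vector $Q\psi_m$ is proportional to $Q\varphi_m$. The kernel of $W_m-T$ therefore contains the range of the projector $Q-u^{-1}Q|\varphi_m\rangle\langle\varphi_m|Q$. It follows that

$$
\sum_m\{W_m-T\ge0\}\ \ge\ \Gamma+MQ-u^{-1}Q\Gamma Q\ \ge\ (\mathbb 1-Q)+(M+1-u^{-1})Q\ \ge\ \mathbb 1 .\qquad∎
$$

Condition (5) cannot always be met. The following argument is of the type used in [11], [12].

**Proposition 1.** *Suppose that $\lambda_d<\lambda_{d-1}$ and $0<D^2-M\le(1-\lambda_d/\lambda_{d-1})D$. Then no unitary code attains (1).*

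*Proof.* Let $i^*=(d,\dots,d)$. The solution of (2) has $x_{i^*}=1-(D^2-M)/D\in(0,1)$ and $x_i=1$ for all other $i$. Suppose that (5) holds, and let $\Gamma$ be as above.

For $i\ne i^*$ we have $\operatorname{Tr}(\Gamma(\mathbb 1\otimes|i\rangle\langle i|))=D$, so $\Gamma\ge\mathbb 1\otimes|i\rangle\langle i|$. Thus $\Gamma$ is block diagonal, and $\sum_mU_m|i\rangle\langle i|U_m^\dagger=r\mathbb 1$ for $i\neq i^*$. The sum of these operators over all $i$ is $M\mathbb 1=rD\,\mathbb 1$, so the same identity holds for $i^*$. The last block of the projector $\Gamma$ is then $x_{i^*}\mathbb 1$, a contradiction. ∎

## IV. Components of the Construction

We now reduce (5) to the problem of covering an interval of length $M$ with height exactly one.

### A. Loads

Label the coordinates of $\mathbb C^D$ by $s\in[0,D)$. Let $\omega=e^{2\pi\mathrm i/M}$ and $Z=\operatorname{diag}(\omega^s)$.

**Definition 2.** A *component* consists of a set $I$ of indices, a subspace of $\mathbb C^D$ of dimension $|I|$, and an orthonormal basis $\{u_{m,i}\}_{i\in I}$ of that subspace for each $m\in[0,M)$. It has *load* $f:\mathbb Z\to\mathbb R$, a finitely supported function, if for all $m,m'$,

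$$
\sum_{i\in I}x_i\,\langle Z^mu_{m,i},\,Z^{m'}u_{m',i}\rangle=\frac1D\sum_zf(z)\,\omega^{(m'-m)z}. \tag{7}
$$

Taking $m=m'$ shows that $\sum_zf(z)=D\sum_{i\in I}x_i$.

**Lemma 1.** *Suppose that the index sets of a family of components partition $\{1,\dots,d\}^n$, that their subspaces are mutually orthogonal, and that their loads sum to $1_{[0,M)}$. Then $U_m|i\rangle=Z^mu_{m,i}$ defines a unitary code satisfying (5).*

*Proof.* The columns of $U_m$ are orthonormal. Summing (7) over the components gives $D^{-1}\sum_{z=0}^{M-1}\omega^{(m'-m)z}$, which vanishes for $m\ne m'$. ∎

### B. Three types of component

Write $\mathbf 1_b=1_{[b,b+D)}$. The first type uses a single index $i$ and a vector $h$ that is flat on $[0,D)$. For any integer $b$, the choice

$$
u_{m,i}=\omega^{mb}h\qquad\text{has load}\qquad x_i\mathbf 1_b. \tag{8}
$$

The second type concentrates the load of each index on a shorter interval.

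**Lemma 2 (Compression).** *Let $g$ divide $D$, let $B=D/g$, and let $w\le g$. For $0\le k<w$, let $e_k$ be flat on $[t_kB,(t_k+1)B)$, where the integers $t_k\in[0,g)$ are distinct. Then, for any integers $b_0,\dots,b_{w-1}$, any $w$ indices of equal weight $x$ form a component on the span of the $e_k$ with load*

$$
\frac{gx}{w}\sum_{l=0}^{w-1}1_{[b_l,\,b_l+wB)} .
$$

*Proof.* Take

$$
u_{m,l}=\frac1{\sqrt w}\sum_ke^{2\pi\mathrm ikl/w}\,\omega^{m(b_l+(k-t_k)B)}\,e_k .
$$

The coefficient matrix is a Fourier matrix multiplied on both sides by diagonal unitaries, so these vectors are orthonormal. The $e_k$ have disjoint supports, so (7) contains no cross terms. The $k$-th term of $u_{m,l}$ contributes height $xD/(wB)=gx/w$ on $[b_l+kB,\,b_l+(k+1)B)$. ∎

The third type can be adjusted continuously. Fix $0<\theta<1$. A *quadruple* is a set of four indices with weights $y,y,\theta y,\theta y$ for some $y>0$. A *valve* is a disjoint union of quadruples, possibly with different values of $y$. We view each quadruple as two pairs with weights $(y,\theta y)$, and write the total weight of a valve as $(1+\theta)Y$.

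**Lemma 3 (Valves).** *Let $\chi$ be a unimodular function on $[0,D)$. Suppose that each pair of a valve is assigned two vectors $h$ and $\chi h$, flat on $[0,D)$, and that all the assigned vectors are orthonormal. On their span, the valve forms a component with either of the following loads.*

*(a) For any $0\le\xi\le1$ and any integers with $b_1+b_4=b_2+b_3$,*

$$
Y\bigl(\xi\mathbf 1_{b_1}+(1-\xi)\mathbf 1_{b_2}+\theta(1-\xi)\mathbf 1_{b_3}+\theta\xi\mathbf 1_{b_4}\bigr).
$$

*(b) For any integer $b$ and any complex $c$ with $|c|\le1$,*

$$
Y\bigl(1+\theta+(1-\theta)\operatorname{Re}[c\,\chi(z-b)]\bigr)\mathbf 1_b(z).
$$

*Proof.* Let $\beta\in\mathbb C$ satisfy $|\beta|^2=1-\xi$. To the indices of weights $y$ and $\theta y$ in a pair assign, respectively,

$$
\sqrt\xi\,\omega^{mb_1}h+\beta\,\omega^{mb_2}\chi h,\qquad -\bar\beta\,\omega^{mb_3}h+\sqrt\xi\,\omega^{mb_4}\chi h .
$$

These vectors are orthonormal because $b_3-b_1=b_4-b_2$.

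For (a), use $\beta$ in one pair of each quadruple and $-\beta$ in the other. The cross terms in (7) involve $\langle h,Z^k\chi h\rangle=D^{-1}\sum_s\chi(s)\omega^{ks}$ and the conjugates of such numbers, which do not depend on $h$. They therefore cancel within each quadruple, and the remaining terms give the stated load.

For (b), set all four offsets equal to $b$, and use the same $\beta$ in all pairs, with $2\sqrt\xi\,\beta=c$. At position $b+s$, a pair contributes

$$
y\,\bigl|\sqrt\xi+\beta\chi(s)\bigr|^2+\theta y\,\bigl|-\bar\beta+\sqrt\xi\,\chi(s)\bigr|^2=y\bigl(1+\theta+(1-\theta)\operatorname{Re}[c\,\chi(s)]\bigr).\qquad∎
$$

### C. An adapted Hadamard basis

All components must fit in mutually orthogonal subspaces. The next lemma provides one basis that accommodates them. Let $s_1,\dots,s_n$ be the base-$d$ digits of $s$, with $s_1$ the most significant.

**Lemma 4.** *Let $n\ge2$, and let $\eta$ be a real function on $[0,D)$ with $|\eta|\le1$. There exist an orthonormal basis of vectors flat on $[0,D)$ and a list $\mathcal R$ of at most $d^2n$ unimodular functions with the following properties.*

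1. *For each $\chi\in\mathcal R$, the basis contains $D/d^2$ disjoint pairs $\{h,\chi h\}$.*
2. *Let $f(s)=f_0(s_1)+f_1(s_1)\eta(s)$, where $f_0,f_1$ are real and bounded by one in modulus. Then $f=\bar f+\sum_{\chi\in\mathcal R}\operatorname{Re}[c_\chi\chi]$, where $\bar f$ is the mean of $f$ and $|c_\chi|\le2$.*
3. *For each power $g\le D$ of $d$, the basis splits into classes of $g$ vectors. The span of each class contains a vector flat on $[kD/g,(k+1)D/g)$ for every $0\le k<g$.*

*Proof.* Let $\zeta=e^{2\pi\mathrm i/d}$. Expand the conditional mean of $\eta$ given $s_1,\dots,s_\ell$ in a Fourier series in $s_\ell$. Telescoping over $\ell$ gives

$$
\eta(s)=\eta_1(s_1)+\sum_{\ell=2}^n\ \sum_{c\in\mathbb Z_d\setminus\{0\}}\eta_{\ell,c}(s_1,\dots,s_{\ell-1})\,\zeta^{cs_\ell},
$$

where $|\eta_1|\le1$, $|\eta_{\ell,c}|\le1$ and $\eta_{\ell,-c}=\overline{\eta_{\ell,c}}$.

Every point of the unit disc is the midpoint of two points of the unit circle. We can therefore choose unimodular functions $z_{\ell,c}(s_1,\dots,s_{\ell-1})$ with $z_{\ell,c}+\overline{z_{\ell,-c}}=2\eta_{\ell,c}$. This includes the case $c=-c$, in which $\eta_{\ell,c}$ is real. Put $z_{\ell,0}=z_{1,c}=1$ and $\chi_{\ell,c}=z_{\ell,c}\,\zeta^{cs_\ell}$. Then

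$$
\eta=\eta_1+\sum_{\ell\ge2}\sum_{c\ne0}\operatorname{Re}\chi_{\ell,c}. \tag{9}
$$

For $a\in\mathbb Z_d^n$, define $h_a=D^{-1/2}\prod_\ell\chi_{\ell,a_\ell}$. If $a\ne a'$, let $\ell$ be the last position where they differ. In $\overline{h_a}h_{a'}$ the later factors cancel, and the sum over $s_\ell$ vanishes. So the $h_a$ form an orthonormal basis.

Let $\mathcal R$ list the products $\chi_{1,c'}\chi_{\ell,c}$ with $\ell\ge2$ and $(c',c)\ne(0,0)$. Property 1 follows by taking $h=h_a$ with $a_1=a_\ell=0$. In particular, each $\chi\in\mathcal R$ has mean zero.

For property 2, substitute (9) in $f$, and expand the real functions $f_0+f_1\eta_1$ and $f_1$ in the characters $\chi_{1,c'}$. Their Fourier coefficients have modulus at most two.

For property 3, write $g=d^j$ and form a class by fixing $a_{j+1},\dots,a_n$. The $g$ products $\prod_{\ell\le j}\chi_{\ell,a_\ell}$ are orthogonal functions of $s_1,\dots,s_j$, so they span all functions of these digits. These include the indicators of the stated intervals. The remaining factor is unimodular and common to the class. ∎

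## V. Optimal Codes for $n$ Partially Entangled Pairs

### A. Existence of quasi-perfect codes

**Theorem 3.** *Let $\lambda_1\ge\dots\ge\lambda_d>0$ with $\lambda_1>\lambda_d$, and let $\delta>0$. There exists $n_0=n_0(\lambda,\delta)$ such that, for every $n\ge n_0$ and every integer $1\le M\le D^{2-\delta}$, some unitary code of cardinality $M$ is quasi-perfect and attains (1). Consequently,*

$$
P_e^\star(n,M)=1-F_M^2 .
$$

*Proof.* By Theorems 1 and 2, it suffices to satisfy (5), and we do so through Lemma 1. Indices of large weight will be compressed so that they nearly fill the intervals they occupy. Indices of small weight will fill the gaps, and valves will make the filling exact. All implied constants depend only on $\lambda$ and $\delta$, and $n$ is large.

*1) Parameters.* Since $\lambda_1>1/d$, we may decrease $\delta$ so that $M_0=\lfloor D/\lambda_1^n\rfloor\le D^{2-\delta}$. For $M\le M_0$ we have $x_i=r\Lambda_i$, so any $M$ codewords of a solution of (5) for $M_0$ form a solution for $M$. We may thus assume that $M\ge M_0$, and then

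$$
\tfrac12\lambda_1^{-n}\le r\le D^{1-\delta}.
$$

Set

$$
\theta=\frac{\lambda_d}{\lambda_1},\qquad \tau=\max\bigl\{\lambda_1^{n/8},\,D^{-\delta/4}\bigr\},\qquad\sigma=\frac{4\tau}{1-\theta}.
$$

Then $\tau$ and $\sigma$ are exponentially small, and

$$
r\ge\tau^{-7},\qquad r/\tau\le D^{1-3\delta/4}. \tag{10}
$$

Call an index *light* if $x_i\le\tau$, and *heavy* otherwise.

*2) Supply of valves.* We claim that there are at least $n^2r$ disjoint valves of light indices, each with total weight between $\sigma$ and $2\sigma$.

The weight of an index depends only on its type $(k_1,\dots,k_d)$, and there are at most $(n+1)^d$ types. Start from a type whose class size $N$ and weight $x$ satisfy $Nx\ge r/(n+1)^d$. Put $\tau_0=\theta^3\tau$. As long as the current weight exceeds $\tau_0$, replace one occurrence of a most frequent letter by a least frequent letter.

Before such a move, the class size is at most $r/\tau_0\le D^{1-\delta/2}$. A type of entropy $H$ has class size at least $(n+1)^{-d}e^{nH}$. The entropy is therefore bounded away from $\log d$, and $\max k_j-\min k_j\ge c\,n$ for a constant $c>0$. The move multiplies the class size by

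$$
\frac{\max k_j}{\min k_j+1}\ge\theta^{-\nu}
$$

for a constant $0<\nu<1$, and it multiplies the weight by at least $\theta$. Since the class size grows, the process stops, say at size $N'$ and weight $x'\le\tau_0$.

If $j\ge1$ moves were made, then $x'>\theta\tau_0$ and $N'\ge\theta^{-\nu j}N\ge(x/x')^\nu N$. Using $x\le1$, we obtain

$$
N'x'\ \ge\ Nx\,(\theta\tau_0)^{1-\nu}\ \ge\ \frac{r\,(\theta\tau_0)^{1-\nu}}{(n+1)^d}. \tag{11}
$$

The same bound holds if no move was made.

Now group the indices by their last $n-3$ letters. If a group contains an index of weight at most $\tau_0$, all of its indices are light. The prefixes $(1,1,d)$, $(1,d,1)$, $(1,d,d)$ and $(d,1,d)$ then give a quadruple that carries the fraction $2\lambda_1\lambda_d(\lambda_1+\lambda_d)$ of the weight of the group. Since $\tau^{-\nu}$ grows exponentially, (11) shows that these quadruples have total weight at least $2\sigma(n^2r+1)$. Each weighs at most $4\tau\le\sigma$, so grouping them greedily proves the claim.

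We record three consequences.

- The heavy indices have total weight at most $r(1-n^2\sigma)$.
- Each valve has $(1-\theta)Y\ge\tau$.
- The $\lfloor2r\rfloor$ valves with the fewest indices contain at most $2D/n^2$ indices in total.

We use only valves from this last collection.

*3) Reduction to intervals of length $D$.* Let $q+1=\lfloor1/(4\sigma)\rfloor$ and $J=\lfloor r\rfloor-2q$. Write the remainder of $M$ modulo $D$ as $L_1+L_2$, where $L_1$ is a multiple of $D/d$ and $0\le L_2<D/d$. Partition $[0,M)$ into $J$ consecutive *bins* of length $D$, followed by two segments of lengths $qD+L_1$ and $qD+L_2$.

A segment of length $qD+L$ can be tiled by $q$ intervals of length $D$ and one of length $L$, with $q+1$ choices for the place of the short interval. Averaging these tilings gives, in coordinates local to the segment,

$$
1_{[0,qD+L)}=\sum_{j=0}^{q-1}\frac{q-j}{q+1}\,\mathbf 1_{jD}+\sum_{j=0}^{q-1}\frac{j+1}{q+1}\,\mathbf 1_{jD+L}+\frac1{q+1}\sum_{k=0}^q1_{[kD,\,kD+L)}. \tag{12}
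$$

A *slot* is either a bin or one of the terms of the first two sums in (12), for either segment. Distinct slots may overlap. The coefficient of a slot is $1$ for a bin, and at least $4\sigma$ otherwise.

Attach the $k$-th short interval in (12) to the slot at $kD$ if $k\le q/2$, and to the slot at $(k-1)D+L$ otherwise. The host slot has coefficient at least $1/3$, and hosts only one short interval. Relative to its host, the short interval is $[0,L)$ or $[D-L,D)$.

Apply Lemma 4 with $\eta$ the indicator of $[0,L_2)\cup[D-L_2,D)$. For $L=L_1$, the indicator $f$ of either short interval is a function of $s_1$. For $L=L_2$, it is $\eta$ times the indicator of $s_1=0$ or of $s_1=d-1$. Property 2 therefore expresses $(f-\bar f)/(q+1)$ as a sum of terms $\operatorname{Re}[c'_\chi\chi]$ with $|c'_\chi|\le2/(q+1)\le16\sigma$.

For each short interval and each $\chi\in\mathcal R$, place $\lceil16\sigma/\tau\rceil=O(1)$ valves on the host slot, using Lemma 3(b) to produce exactly the term $\operatorname{Re}[c'_\chi\chi]$. These valves also add a constant height $O(n\sigma)$ to each host. After this step,

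$$
1_{[0,M)}-(\text{loads placed})=\sum_{\text{slots }\ell}\Delta_\ell\,\mathbf 1_{b(\ell)}, \tag{13}
$$

where $b(\ell)$ is the starting position of slot $\ell$. The *deficit* $\Delta_\ell$ equals $1$ for a bin and is at least $4\sigma$ for every other slot.

From now on we add only constant heights to slots, and we update the deficits accordingly. Summing (13) over all positions shows that the sum of the deficits always equals the total weight of the indices not yet placed.

This step used $O(n/\sigma)$ valves. Step 5 will use fewer than $J+4q$ more. By (10), the total is less than $\lfloor2r\rfloor$.

*4) Heavy indices.* Let $g$ be the power of $d$ with $\tau^{-2}\le g<d\tau^{-2}$. By (10), $g\le D$.

For each heavy weight value $x$, put $w=\lceil gx\rceil\le g$. Divide the indices of that weight into batches of $gw$, with fewer than $g^2$ left over. Give each batch $w$ classes from property 3 of Lemma 4. List the $gw$ interval-supported vectors class by class, in the order of their intervals, and cut the list into $g$ groups of $w$. The intervals within a group are distinct, so Lemma 2 applies.

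Each index of the batch thus yields height $gx/w\le1$ on a freely chosen interval of length $wD/g$. Any $g$ of these intervals fill a *run* of $w$ consecutive bins. Since $gx\ge1/\tau$, we have $w\le(1+\tau)gx$. Each leftover heavy index occupies a run of one bin, by (8). The number of bins needed is at most

$$
(1+\tau)(1-n^2\sigma)\,r+(n+1)^dg^2\ \le\ r(1-n^2\sigma+\tau)+O(\tau^{-5}). \tag{14}
$$

Group the bins into blocks of $g^2$ consecutive bins, numbered from zero. Set

$$
p=\Bigl\lceil\frac1{n\sigma}\Bigr\rceil,\qquad K=\Bigl\lfloor\frac J{g^2(p+1)}\Bigr\rfloor-1 .
$$

There are at least $(p+1)(K+1)$ complete blocks, and $Kg^2=r/(p+1)-O(g^2)$. Call a bin *tight* if it lies in a block numbered $ap+e$ with $0\le a<K$ and $1\le e<p$. Call every other slot *loose*.

Place the runs one after another in the tight blocks, moving to the next block when a run does not fit. Fewer than $g$ bins per block are wasted. The available number of bins is thus at least

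$$
(p-1)K(g^2-g)\ \ge\ r(1-2n\sigma-\tau^2)-O(\tau^{-5}).
$$

This exceeds (14), by (10) and $\tau\le\sigma$. All heavy indices are now placed, and every tight bin has a non-negative deficit.

*5) Exact filling.* Order the slots with the tight bins first, and give one valve to every slot except the last. Call the remaining light indices *free*. The valves are used as in Lemma 3(a), with the following offsets.

- For a tight bin in block $ap+e$, let $b_1$ be its own position. Let $b_2,b_3,b_4$ be the positions of the corresponding bins in blocks $ap$, $pK+a+e$ and $pK+a$. These three bins are loose, and $b_1+b_4=b_2+b_3$. The valve can add any height between $0$ and $Y$ to its own bin.
- For a loose slot, let $b_1=b_3$ be its own position and $b_2=b_4$ that of the next slot. The valve can add any height between $\theta Y$ and $Y$ to its own slot.

In both cases the range of heights has length at least $\tau$.

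A tight bin receives nothing from the valves of other slots. A loose bin receives load from at most $3p$ valves of tight bins, of total height at most $6p\sigma\le1/2$. Hence every loose slot still has deficit at least $4\sigma$ after the tight bins have been treated. It then receives at most $2\sigma$ from the preceding loose slot. So, when its turn comes, every slot that owns a valve has a deficit no smaller than the lower end of the range of that valve.

Treat the slots in order. While the deficit of the current slot exceeds $Y$, place a free index on it using (8). Each placement lowers the deficit by at most $\tau$, so the deficit enters the range of the valve. Then choose $\xi$ to make the deficit zero.

We must check that a free index is available whenever one is required. By the observation after (13), it suffices that the sum of the deficits exceed the weight of the unplaced valves. While tight bins are being treated, the blocks numbered $ap$ alone have total deficit at least $Kg^2/2\ge n\sigma r/4$, whereas the valves weigh at most $4\sigma r$. While a loose slot is being treated, the number of unplaced valves equals the number of later slots. Each of those slots has deficit at least $4\sigma$, and each valve weighs at most $2\sigma$.

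When the last slot is reached, all other deficits vanish and only free indices remain. Their total weight equals the last deficit, and we place them all there. The loads now sum to $1_{[0,M)}$.

*6) Orthogonal subspaces.* It remains to assign disjoint sets of vectors from Lemma 4. Give the batches their classes first. This uses at most $r/\tau=o(D)$ vectors, by (10).

Next give each pair of each valve a pair $\{h,\chi h\}$, with $\chi$ as prescribed in step 3, or with any fixed $\chi\in\mathcal R$ for step 5. Only $o(D)$ vectors are in use at any time, so property 1 always provides an unused pair.

Finally, give one remaining vector to each index placed by (8). The numbers agree, since every batch and every valve uses as many vectors as it has indices. The hypotheses of Lemma 1 hold, and (5) follows. ∎

### B. Zero-error transmission

**Corollary 1.** *Let $\lambda$ be as in Theorem 3. For all sufficiently large $n$, the largest number of messages that can be sent without error is exactly $\lfloor(d/\lambda_1)^n\rfloor$, and unitary encodings attain it.*

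*Proof.* For this value of $M$ we have $v_i=\Lambda_i$ and $F_M=1$, and Theorem 3 applies with a small $\delta$. The upper bound $M\le D/\max_i\Lambda_i$ for arbitrary zero-error encodings is [10, Eq. (26)]. ∎

*Example 1:* Let each pair be in the state $\sqrt{2/3}\,|00\rangle+\sqrt{1/3}\,|11\rangle$. By Proposition 1, no unitary code sends three messages without error with one pair. Nevertheless, for all large $n$, there is a unitary code that sends exactly $3^n$ messages without error with $n$ pairs.

### C. Reliability function

**Corollary 2.** *Let $\lambda$ be as in Theorem 3 and let $\log(d/\lambda_1)<R<\log d+H(\lambda)$. Then*

$$
\lim_{n\to\infty}-\frac1n\log P_e^\star\bigl(n,\lceil e^{nR}\rceil\bigr)=\sup_{s\ge0}\Bigl\{s(\log d-R)-\log\sum_{j}\lambda_j^{1+s}\Bigr\}.
$$

*Proof.* Draw an index $i$ with probability $\Lambda_i$. Since $v_i\ge\min\{\Lambda_i,1/r\}$, we have $F_M\ge\Pr[\Lambda_i\le1/r]$. Since $v_i\le1/r$, we also have

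$$
1-F_M=\tfrac12\sum_i\bigl(\sqrt{\Lambda_i}-\sqrt{v_i}\bigr)^2\ge\tfrac18\Pr[\Lambda_i\ge4/r].
$$

Theorem 3 then gives $\frac18\Pr[\Lambda_i\ge4/r]\le P_e^\star(n,M)\le2\Pr[\Lambda_i>1/r]$. Cramér's theorem for the sum $\log\Lambda_i$ of independent variables yields the stated exponent on both sides. ∎

The exponent thus has the sphere-packing form on the whole interval between the zero-error capacity and the capacity.

### D. Depolarization and erasures

As in [3], suppose that with probability $\epsilon$ the entire output is replaced by a fixed state, such as the maximally mixed state or an erasure flag. For any code and measurement, a success probability $P_s$ becomes $(1-\epsilon)P_s+\epsilon/M$. Under the hypotheses of Theorem 3 the same codes therefore remain optimal, with error probability

$$
1-(1-\epsilon)F_M^2-\frac{\epsilon}{M}.
$$

## VI. Discussion

Dense coding with partially entangled pairs gives symmetric classical-quantum channels on which quasi-perfect codes are plentiful. For a state of full Schmidt rank that is not maximally entangled, and for large $n$, they exist at every cardinality up to $d^{(2-\delta)n}$. The meta-converse cannot be improved anywhere in that range, even though its auxiliary state does not commute with the outputs once errors occur. Proposition 1 shows that some restriction on $M$ is necessary for unitary codes.

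The encoders act jointly on the sender's $n$ systems, and the proof uses this freedom throughout. We make no claim for encoders that act pair by pair, and we have not estimated $n_0$ or the circuit complexity of the codes. It remains open how close to $d^{2n}$ the cardinality can be taken, and whether an exact result of this kind holds for general mixed shared states.
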